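\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\Tr}{\mathrm{Tr}}

\begin{document}

\title{\bf Zero--One Laws for Kalman Filtering over Fading Channels:\\
A Short Proof by Deleting One Packet}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the zero--one law of Wu, Shi,
Anderson and Johansson: for Kalman filtering under $\ast$-mixing packet
dropouts, the upper limit of the trace of the error covariance is finite
with probability zero or one, and so is the lower limit. The proof rests on
one inequality. If the measurement noise is white and nonsingular, deleting
a given packet multiplies every prediction error by at most a constant. This
follows from Pythagoras' theorem and the triangle inequality. It uses no
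property of the Riccati equation, and no observability, controllability or
eigenvalue assumption. When the system is controllable from the process
noise, a refinement of the same inequality shows that both limits are almost
surely constant. This yields the zero--one law for the absolute stabilities,
without the one--step observability assumed in the original result.
\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}
An estimator that receives its data over a wireless link has to work with
whichever packets survive the fading of the channel. The error covariance
$P_k$ of a Kalman filter then becomes random, and its stability can be
understood in several ways. Sinopoli et al.~\cite{Sinopoli} found a critical
arrival rate for the boundedness of $\mathbb{E}[P_k]$ under independent and
identically distributed losses. Markovian losses were treated
in~\cite{HuangDey}, and convergence of $P_k$ in distribution in~\cite{Kar}.

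Wu, Shi, Anderson and Johansson~\cite{Wu} studied individual sample paths,
for a $\ast$-mixing channel that need not be stationary. Their main theorem
\cite[Theorem~1]{Wu} says that each of the events
$\{\limsup_k\Tr(P_k)<\infty\}$ and $\{\liminf_k\Tr(P_k)<\infty\}$ has
probability zero or one. A companion result \cite[Theorem~2]{Wu} treats
deterministic bounds on the two limits, for one--step observable systems.

The proof in~\cite{Wu} regards a change in finitely many packets as a change
in the initial condition of a Riccati recursion. Two solutions are shown to
become positive definite, using monotonicity and the convergence theorem for
the loss--free filter. Bougerol's theorem~\cite{Bougerol} keeps their
Riemannian distance bounded, and this bound is converted back into matrix
inequalities.

We know of no other published proof, but known tools can shorten this one.
Bougerol's theorem can be replaced by the monotonicity and concavity of the
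Riccati maps~\cite{Sinopoli,Kar}, or by their non--expansiveness in
Thompson's metric~\cite{GaubertQu}. From monotonicity and concavity, Zhao et
al.~\cite[Lemma~2 and Theorem~1]{Zhao} obtained the closest deterministic
result: for positive definite noise covariances and a fixed sensor schedule,
if one covariance trajectory is bounded, then all are, and they merge
exponentially. Each of these routes first establishes structural properties
of the nonlinear Riccati maps, and then propagates a comparison of two
solutions through time.

\subsection{Model and Contribution}
We keep the model and the stability notions of~\cite{Wu}, and work directly
with the definition of the filter as a least--squares predictor. Whatever
weight the predictor puts on a measurement, it also puts on the noise in
that measurement, and no other term can cancel this noise. The weight is
therefore at most a constant times the prediction error, and so is the cost
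of setting it to zero. This observation gives the following results:
\begin{itemize}
\item We prove \cite[Theorem~1]{Wu} in a few lines, without the Riccati
recursion. The proof applies to every linear Gaussian system with
nonsingular white measurement noise. The observability, controllability and
eigenvalue assumptions of~\cite{Wu} are not needed.

\item Under the controllability assumption of~\cite{Wu}, we show that
$\limsup_k\Tr(P_k)$ and $\liminf_k\Tr(P_k)$ are almost surely (a.s.)
constant. This contains \cite[Theorem~2]{Wu} and removes its one--step
observability hypothesis.
\end{itemize}

Several ingredients are classical. Comparison with a suboptimal linear
predictor is a standard device, used for another purpose in
\cite[Lemma~4]{Wu}. Replacing Riccati algebra by an optimization problem was
recently advocated in~\cite{Rawlings}, for filters without losses. The
second result bounds closed--loop transition matrices by the error
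covariance, as is usual in the theory of filter stability
(cf.~\cite{AM81,Zhao}). The probabilistic step is Kolmogorov's zero--one
argument. Our contribution is to reduce both laws to the deletion
inequality~\eqref{eq:delete} below.

\subsection{Paper Organization}
Section~\ref{sec:model} describes the filter, the channel and the stability
notions. Section~\ref{sec:laws} states and proves the two laws.
Section~\ref{sec:discussion} discusses their hypotheses and scope, and
Section~\ref{sec:conclusion} concludes.

\textit{Notations}: $\mathbb{N}=\{1,2,\ldots\}$. A prime denotes
transposition. We write $|\cdot|$ for the Euclidean norm of a vector and the
Frobenius norm of a matrix, and $\|\xi\|\triangleq(\mathbb{E}|\xi|^2)^{1/2}$
for a random vector $\xi$. For a deterministic matrix $B$, the identity
$\|B\xi\|^2=\Tr(B\,\mathbb{E}[\xi\xi']B')$ gives
\begin{equation}\label{eq:norms}
\lambda_{\min}\big(\mathbb{E}[\xi\xi']\big)^{1/2}\,|B|
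\;\le\;\|B\xi\|\;\le\;|B|\,\|\xi\|,
\end{equation}
where $\lambda_{\min}$ is the smallest eigenvalue.

\section{Kalman Filtering over Fading Channels}\label{sec:model}

\subsection{Kalman Filtering with Packet Dropouts}
The state $x_k\in\mathbb{R}^n$ and the measurement $y_k\in\mathbb{R}^m$ obey
\begin{equation}\label{eq:system}
x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k,\qquad k\ge0.
\end{equation}
The vectors $x_0,w_0,v_0,w_1,v_1,\ldots$ are independent, zero--mean and
Gaussian. The covariances of $x_0$, $w_k$ and $v_k$ are $P_0\ge0$, $Q\ge0$
and $R>0$. For $k\in\mathbb{N}$, let $\gamma_k=1$ if $y_k$ reaches the
estimator and $\gamma_k=0$ if it is lost. The process $\{\gamma_k\}$ is
independent of the system, and
$\Gamma\triangleq\{k\in\mathbb{N}:\gamma_k=1\}$ is the set of arrival times.
With $\mathcal{F}_k\triangleq\sigma(\gamma_t,\gamma_ty_t;\,1\le t\le k)$,
the Kalman predictor and its error covariance are defined by
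\[
\hat x_k\triangleq\mathbb{E}[x_k\,|\,\mathcal{F}_{k-1}],\qquad
P_k\triangleq\mathbb{E}\big[(x_k-\hat x_k)(x_k-\hat x_k)'\,\big|\,
\mathcal{F}_{k-1}\big].
\]

For a deterministic set $S\subseteq\mathbb{N}$, put
\begin{equation}\label{eq:ls}
r_k(S)\triangleq\min_{\{B_t\}}\Big\|x_k-\sum_{t\in S,\;t<k}B_ty_t\Big\|,
\end{equation}
where the $B_t$ are deterministic $n\times m$ matrices. Let $e_k(S)$ be the
error vector that attains the minimum. For jointly Gaussian vectors, the
conditional mean is the linear least--squares predictor, and its error is
independent of the data. As the channel is independent of the system,
conditioning on the arrival pattern gives
\begin{equation}\label{eq:trace}
\Tr(P_k)=r_k(\Gamma)^2 .
\end{equation}
Here $r_k(\Gamma)$ is the deterministic function $r_k$ evaluated at the
random set $\Gamma$.

\subsection{$\ast$-mixing Fading Channels}
The following notion is due to Blum, Hanson and Koopmans~\cite{Blum}.
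\begin{definition}
The process $\{\gamma_k\}_{k\in\mathbb{N}}$ is $\ast$-mixing if there are an
integer $d_0\ge1$ and a non--increasing function $f$, with $f(d)\to0$ as
$d\to\infty$, such that
\begin{equation}\label{eq:mixing}
\big|\mathbb{P}(\mathcal{A}\cap\mathcal{B})
-\mathbb{P}(\mathcal{A})\mathbb{P}(\mathcal{B})\big|
\le f(d)\,\mathbb{P}(\mathcal{A})\mathbb{P}(\mathcal{B})
\end{equation}
whenever $k\in\mathbb{N}$, $d\ge d_0$,
$\mathcal{A}\in\sigma(\gamma_1,\ldots,\gamma_k)$ and
$\mathcal{B}\in\sigma(\gamma_{k+d},\gamma_{k+d+1},\ldots)$.
\end{definition}

\subsection{Problems of Interest}
We study the $[0,\infty]$--valued random variables
\[
\overline{T}\triangleq\limsup_{k\to\infty}\Tr(P_k),\qquad
\underline{T}\triangleq\liminf_{k\to\infty}\Tr(P_k),
\]
in the terminology of~\cite{Wu}.
\begin{definition}
The filter is upper a.s.\ stable if $\overline{T}<\infty$ a.s. It is
absolutely upper a.s.\ stable if $\overline{T}<\mathrm{C}$ a.s.\ for some
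finite constant $\mathrm{C}>0$. The two lower stabilities are defined in the
same way from $\underline{T}$.
\end{definition}

Two hypotheses will be used, the second only for Theorem~\ref{thm:2}.
\begin{enumerate}
\item[(H1)] \emph{The arrival process $\{\gamma_k\}_{k\in\mathbb{N}}$ is
$\ast$-mixing.}
\item[(H2)] \emph{The pair $(A,Q^{1/2})$ is controllable, that is,
$\sum_{i=0}^{n-1}A^iQ(A')^i>0$.}
\end{enumerate}
Both are assumed throughout~\cite{Wu}. That paper also assumes that $(C,A)$
is observable and that $A$ has no eigenvalue in the open unit disc.

\section{The Zero--One Laws}\label{sec:laws}

The first result is \cite[Theorem~1]{Wu}, here for arbitrary $A$, $C$,
$Q\ge0$, $P_0\ge0$ and $R>0$.

\begin{theorem}\label{thm:1}
Let (H1) hold. Then
\begin{itemize}
\item[(i)] $\mathbb{P}(\overline{T}<\infty)\in\{0,1\}$;
\item[(ii)] $\mathbb{P}(\underline{T}<\infty)\in\{0,1\}$.
\end{itemize}
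\end{theorem}

Assertions (i) and (ii) of the next result are those of
\cite[Theorem~2]{Wu}. They were proved there for one--step observable
systems, meaning that $C$ has full column rank.

\begin{theorem}\label{thm:2}
Let (H1) and (H2) hold. Then each of $\overline{T}$ and $\underline{T}$ is
a.s.\ equal to a constant in $[0,\infty]$. In particular,
\begin{itemize}
\item[(i)] $\mathbb{P}(\overline{T}<\mathrm{C})$ equals $1$ for some
$\mathrm{C}>0$, or equals $0$ for all $\mathrm{C}>0$;
\item[(ii)] $\mathbb{P}(\underline{T}<\mathrm{C})$ equals $1$ for some
$\mathrm{C}>0$, or equals $0$ for all $\mathrm{C}>0$.
\end{itemize}
\end{theorem}

\subsection{Supporting Lemmas}
The first lemma bounds the cost of deleting one packet. Its constant depends
neither on the time of prediction nor on which other packets arrive.

\begin{lemma}\label{lem:delete}
Let $c_t\triangleq\|y_t\|/\lambda_{\min}(R)^{1/2}$. For all
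$S\subseteq\mathbb{N}$ and $k,t\in\mathbb{N}$,
\[
r_k(S)\le r_k(S\setminus\{t\})\le(1+c_t)\,r_k(S).
\]
\end{lemma}
{\it Proof.}
The left inequality is clear from~\eqref{eq:ls}. Let $B$ be the coefficient
of $y_t$ in the optimal predictor in~\eqref{eq:ls}, with $B=0$ if $y_t$ does
not occur there. Then $e_k(S)+By_t$ is the error of a predictor that does
not use $y_t$. By the triangle inequality and~\eqref{eq:norms},
\begin{equation}\label{eq:delete}
r_k(S\setminus\{t\})\le r_k(S)+|B|\,\|y_t\|\le r_k(S)+c_t\|Bv_t\|.
\end{equation}
The noise $v_t$ enters neither the state nor any other measurement. Hence
$e_k(S)$ is the sum of $-Bv_t$ and a vector independent of $v_t$, and
Pythagoras' theorem gives $\|Bv_t\|\le r_k(S)$.
\hfill$\square$

\medskip
A \emph{tail event} is an event that belongs to
$\sigma(\gamma_{\ell+1},\gamma_{\ell+2},\ldots)$ for every $\ell$. The
second lemma is well known (see, e.g.,~\cite{Bradley}), and we include the
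usual proof.

\begin{lemma}\label{lem:tail}
Under (H1), every tail event has probability zero or one.
\end{lemma}
{\it Proof.}
Let $\mathcal{B}$ be a tail event. Letting $d\to\infty$ in~\eqref{eq:mixing}
shows that $\mathcal{B}$ is independent of the algebra
$\bigcup_k\sigma(\gamma_1,\ldots,\gamma_k)$. It is therefore independent of
the generated $\sigma$--algebra, which contains $\mathcal{B}$. Thus
$\mathbb{P}(\mathcal{B})=\mathbb{P}(\mathcal{B})^2$.
\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:1}}
Fix $\ell\in\mathbb{N}$ and let
$\Gamma_\ell\triangleq\Gamma\setminus\{1,\ldots,\ell\}$. Applying
Lemma~\ref{lem:delete} for $t=1,\ldots,\ell$ gives, on every sample path,
\[
r_k(\Gamma)\le r_k(\Gamma_\ell)\le r_k(\Gamma)\prod_{t=1}^{\ell}(1+c_t)
\qquad\text{for all }k .
\]
By~\eqref{eq:trace}, it follows that
\[
\{\overline{T}<\infty\}=\Big\{\limsup_{k\to\infty}r_k(\Gamma_\ell)<\infty\Big\},
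\qquad
\{\underline{T}<\infty\}=\Big\{\liminf_{k\to\infty}r_k(\Gamma_\ell)<\infty\Big\}.
\]
Each $r_k(\Gamma_\ell)$ is a function of the $\gamma_t$ with $\ell<t<k$, so
both events belong to $\sigma(\gamma_{\ell+1},\gamma_{\ell+2},\ldots)$. As
$\ell$ is arbitrary, they are tail events, and Lemma~\ref{lem:tail} applies.
\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:2}}
We first show that, unless the error tends to infinity, the factor $1+c_t$
can eventually be replaced by any number greater than one. The reason is
that many disjoint time windows share the total error, so one of them
transmits little to time $k$. The effect of an early packet has to pass
through that window.

\begin{lemma}\label{lem:forget}
Let (H2) hold, and let $S\subseteq\mathbb{N}$ satisfy
$\liminf_k r_k(S)<\infty$. For every $t\in\mathbb{N}$ and $\delta>0$, we
have $r_k(S\setminus\{t\})\le(1+\delta)\,r_k(S)$ for all large $k$.
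\end{lemma}
{\it Proof.}
Write $e_k=e_k(S)$ and $r_k=r_k(S)$. All random vectors below are linear in
the independent sources $x_0,w_s,v_s$. The \emph{part} of a vector due to a
group of sources is obtained by setting the other sources to zero. By
Pythagoras' theorem, the squared norms of the parts due to disjoint groups
add up to at most the squared norm of the vector.

The Kalman predictor has the form
$\hat x_{s+1}=A\hat x_s+L_s(y_s-C\hat x_s)$, where the gains $L_s$ are
deterministic for fixed $S$ and vanish for $s\notin S$~\cite{AM79,Sinopoli}.
Hence $e_{s+1}=(A-L_sC)e_s+w_s-L_sv_s$. For $j\le k$, iteration gives a
deterministic matrix $\Phi_{k,j}$ such that
\begin{equation}\label{eq:transition}
e_k=\Phi_{k,j}\,e_j+\big(\text{a linear function of }w_s,v_s,\ j\le s<k\big).
\end{equation}

\medskip\noindent
$(a)$ \emph{One window.} For $j\ge n$, let a tilde denote the part due to
the window $W_j\triangleq\{w_s,v_s:\,j-n\le s<j\}$. Stack
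$\tilde x_j,\tilde y_{j-n},\ldots,\tilde y_{j-1}$ into a vector $\zeta_j$.
These are the final state and the measurements of~\eqref{eq:system}
restarted from zero at time $j-n$, so the covariance of $\zeta_j$ does not
depend on $j$.

This covariance is nonsingular. Indeed, suppose
$a'\tilde x_j+\sum_sb_s'\tilde y_s=0$ a.s. Then each $b_s=0$, because $v_s$
occurs only in $\tilde y_s$ and $R>0$. Next $a=0$ by (H2), because
$\tilde x_j$ has covariance $\sum_{i=0}^{n-1}A^iQ(A')^i$. Let
$\varepsilon>0$ be the smallest eigenvalue of the covariance of $\zeta_j$.

By~\eqref{eq:ls}, $\tilde e_j=[\,I\ \ D_j\,]\zeta_j$ for some matrix $D_j$.
By~\eqref{eq:transition}, the part of $e_k$ due to $W_j$ is
$\Phi_{k,j}\tilde e_j$ for $k\ge j$, and~\eqref{eq:norms} gives
\begin{equation}\label{eq:window}
\|\Phi_{k,j}\tilde e_j\|^2\ge\varepsilon\,|\Phi_{k,j}|^2 .
\end{equation}

\medskip\noindent
$(b)$ \emph{Many windows.} Choose $M<\infty$ such that $r_j\le M$ for
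infinitely many $j$. Given $N\in\mathbb{N}$, pick $N$ such times, all at
least $t+n$ and at least $n$ apart. Their windows are disjoint. If $k$
exceeds all these times, then~\eqref{eq:window} gives
$\varepsilon\sum_j|\Phi_{k,j}|^2\le r_k^2$, where the sum runs over the $N$
times. So one of them satisfies $|\Phi_{k,j}|\le r_k/\sqrt{\varepsilon N}$.

Let $B$ be as in~\eqref{eq:delete}, so that $-Bv_t$ is the part of $e_k$ due
to $v_t$. Since $t<j$, equation~\eqref{eq:transition} shows that it is also
the part of $\Phi_{k,j}e_j$ due to $v_t$. Therefore
\[
\|Bv_t\|\le\|\Phi_{k,j}e_j\|\le|\Phi_{k,j}|\,r_j
\le\frac{M}{\sqrt{\varepsilon N}}\;r_k .
\]
Substitute this in~\eqref{eq:delete}, with $N$ chosen so that
$c_tM/\sqrt{\varepsilon N}\le\delta$.
\hfill$\square$

\medskip
We now prove the theorem. For every $S$ and $t$, the sequences $r_k(S)$ and
$r_k(S\setminus\{t\})$ have the same upper limit and the same lower limit.
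If $r_k(S)\to\infty$, this follows from $r_k(S)\le r_k(S\setminus\{t\})$.
Otherwise it follows from that inequality and Lemma~\ref{lem:forget}.
Deleting $t=1,\ldots,\ell$ in turn, we obtain
\[
\overline{T}=\limsup_{k\to\infty}r_k(\Gamma_\ell)^2,\qquad
\underline{T}=\liminf_{k\to\infty}r_k(\Gamma_\ell)^2
\qquad\text{for every }\ell .
\]
Thus $\{\overline{T}<\mathrm{C}\}$ and $\{\underline{T}<\mathrm{C}\}$ are
tail events for every $\mathrm{C}>0$. By Lemma~\ref{lem:tail} each has
probability zero or one, which proves (i) and (ii). It also shows that
$\overline{T}$ is a.s.\ equal to
$\inf\{\mathrm{C}>0:\mathbb{P}(\overline{T}<\mathrm{C})=1\}$, with
$\inf\emptyset=\infty$, and likewise for $\underline{T}$.
\hfill$\square$

\section{Discussions}\label{sec:discussion}

\subsection{The Hypotheses}
Mixing enters only through Lemma~\ref{lem:tail}. In both theorems, (H1) can
therefore be replaced by the assumption that all tail events of the channel
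have probability zero or one. Moreover, the proof of Theorem~\ref{thm:1}
never uses the state equation. It applies to any zero--mean Gaussian signal
$\{x_k\}$ independent of the white measurement noise, and to time--varying
matrices $C_k$ and $R_k>0$.

The conditions $R>0$ and (H2) cannot simply be omitted. Take a scalar system
with $C=P_0=1$ and $Q=0$. Let $\gamma_1$ be a fair coin and $\gamma_k=0$ for
$k\ge2$, so that (H1) holds. If $A=2$ and $R=0$, then either $P_k=0$ for all
$k\ge2$ or $P_k=4^k$ for all $k$, each with probability $1/2$. So
Theorem~\ref{thm:1} fails without $R>0$. If $A=R=1$, then $\lim_kP_k$ is
$1/2$ or $1$, each with probability $1/2$. So the limits need not be
constant without (H2).

\subsection{Almost Sure Stability Conditions}
By Theorem~\ref{thm:2}, under (H1) and (H2), upper a.s.\ stability is
equivalent to its absolute version, and the same holds for lower a.s.\
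stability. This is the equivalence (i)$\Leftrightarrow$(ii) in
\cite[Theorems~5--7]{Wu}. It is stated there for monotone arrival rates
$p_k\triangleq\mathbb{E}[\gamma_k]$ and for one--step observable systems or,
in the upper case, non--degenerate ones.

The criteria in \cite[Section~4]{Wu} that decide between zero and one from
the rates $p_k$ address a separate question, and we do not reprove them. One
of them needs more than $\ast$-mixing.

\begin{remark}
According to \cite[Theorem~4]{Wu}, upper a.s.\ stability with monotone $p_k$
forces $\sum_k(1-p_k)^{I}<\infty$ for some $I\in\mathbb{N}$. Let $\eta_k$ be
independent fair bits and put $\gamma_k=1-\eta_k(1-\eta_{k+1})$. This process
satisfies~\eqref{eq:mixing} with $d_0=2$ and $f=0$. It has $p_k=3/4$, so the
series diverges for every $I$. Yet two consecutive packets are never both
lost. For $A=2$ and $C=Q=R=1$, the predictor $2^{k-t}y_t$ with
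$t\in\Gamma\cap\{k-2,k-1\}$ gives $P_k\le21$ for all $k\ge3$. Hence this
necessary condition, which also appears in \cite[Theorems~6 and~7]{Wu}, fails
for some $\ast$-mixing channels. The zero--one laws are unaffected.
\end{remark}

\section{Conclusions}\label{sec:conclusion}
We have derived the zero--one law of Wu, Shi, Anderson and Johansson for
$\ast$-mixing channels from the least--squares definition of the Kalman
predictor. With nonsingular white measurement noise, deleting finitely many
packets changes the prediction error by a bounded factor, so the two
stability events are tail events. If the system is also controllable from
the process noise, the factor tends to one unless the error tends to
infinity. The upper and lower limits of $\Tr(P_k)$ are then a.s.\ constant,
with no observability assumption.

\begin{thebibliography}{99}

\bibitem{Sinopoli}
B.~Sinopoli, L.~Schenato, M.~Franceschetti, K.~Poolla, M.~I. Jordan, and
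S.~S. Sastry, ``Kalman filtering with intermittent observations,''
\emph{IEEE Trans. Automat. Control}, vol.~49, no.~9, pp.~1453--1464, 2004.

\bibitem{HuangDey}
M.~Huang and S.~Dey, ``Stability of Kalman filtering with Markovian packet
losses,'' \emph{Automatica}, vol.~43, pp.~598--607, 2007.

\bibitem{Kar}
S.~Kar, B.~Sinopoli, and J.~M.~F. Moura, ``Kalman filtering with
intermittent observations: Weak convergence to a stationary distribution,''
\emph{IEEE Trans. Automat. Control}, vol.~57, no.~2, 2012. arXiv:0903.2890.

\bibitem{Wu}
J.~Wu, G.~Shi, B.~D.~O. Anderson, and K.~H. Johansson, ``Kalman filtering
over fading channels: Zero--one laws and almost sure stabilities,''
\emph{IEEE Trans. Inform. Theory}, vol.~64, no.~10, 2018. arXiv:1412.8105.
Statements and numbering are cited from the arXiv text.

\bibitem{Bougerol}
P.~Bougerol, ``Kalman filtering with random coefficients and contractions,''
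\emph{SIAM J. Control Optim.}, vol.~31, no.~4, pp.~942--959, 1993.

\bibitem{GaubertQu}
S.~Gaubert and Z.~Qu, ``The contraction rate in Thompson metric of
order--preserving flows on a cone -- application to generalized Riccati
equations,'' arXiv:1206.0448, 2012.

\bibitem{Zhao}
L.~Zhao, W.~Zhang, J.~Hu, A.~Abate, and C.~J. Tomlin, ``On the optimal
solutions of the infinite--horizon linear sensor scheduling problem,''
arXiv:1312.0157, 2013.

\bibitem{Rawlings}
J.~B. Rawlings, T.~Quah, and M.~A. M\"uller, ``On asymptotic stability of
the time--varying Kalman filter for unstabilizable linear systems: an
optimization perspective,'' arXiv:2609.18925, 2026.

\bibitem{AM81}
B.~D.~O. Anderson and J.~B. Moore, ``Detectability and stabilizability of
time--varying discrete--time linear systems,'' \emph{SIAM J. Control
Optim.}, vol.~19, no.~1, pp.~20--32, 1981.

\bibitem{Blum}
J.~R. Blum, D.~L. Hanson, and L.~H. Koopmans, ``On the strong law of large
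numbers for a class of stochastic processes,'' \emph{Z.
Wahrscheinlichkeitstheorie verw. Gebiete}, vol.~2, pp.~1--11, 1963.

\bibitem{Bradley}
R.~C. Bradley, ``Basic properties of strong mixing conditions. A survey and
some open questions,'' \emph{Probab. Surveys}, vol.~2, pp.~107--144, 2005.

\bibitem{AM79}
B.~D.~O. Anderson and J.~B. Moore, \emph{Optimal Filtering}.
Prentice--Hall, 1979.

\end{thebibliography}

\end{document}
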